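# Cancellation with Data-Dependent Degrees of Freedom for KKT Testing in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate solution to a smooth stochastic program satisfies the KKT conditions when an unknown vector, such as the gradient at the candidate, lies in a known polyhedron. We test this hypothesis from a fixed number $k$ of batch estimates, without estimating their covariance consistently. The test compares the Studentized distance to the polyhedron, when finite, with Hotelling's critical value in dimension $\hat r$, the rank of the constraints active at the fitted point. For independent, identically distributed Gaussian batch estimates, we prove that the rejection probability is at most the nominal level at every point of every polyhedron, for every covariance matrix, every dimension, and every $k\ge2$. The conditioning argument used when the covariance is known fails here; we replace it with an inequality for random hyperplane sections of polyhedra. Under a nonsingular central limit theorem in fixed dimension, the test is uniformly asymptotically valid without strict complementarity, also for primal-dual candidates under stochastic constraints. For Gaussian batches with nonsingular covariance and $k$ larger than the dimension, a randomized version covers every closed convex hypothesis. For general quadratic resampling functionals, we obtain the limit law at each fixed KKT point.

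**Keywords.** solution validation; KKT testing; cancellation; batching; inequality constraints; unknown covariance.

## 1. Introduction

Suppose a candidate solution to a stochastic program is in hand, and the computing budget allows only a few independent estimates of the gradient there. We want to know whether these estimates are compatible with optimality. Testing the Karush–Kuhn–Tucker (KKT) conditions is a classical approach [9, 18], and it requires no further sample-path problem to be solved.

Chu, Hunter, and Pasupathy [4] propose to perform this test by *cancellation* [7, 13, 17]. One standardizes by a resampled matrix that does not converge to the covariance but removes it from the limit law. Their critical value is that of an unconstrained problem of the full dimension $q$, so with batch means it needs more than $q$ batches. Yet each independent active constraint with a positive multiplier removes one direction in which the KKT conditions can locally fail. The appropriate dimension therefore depends on which multipliers are positive, and a multiplier of the order of the noise cannot be classified.

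We show that for batch means the data may choose the dimension, with no correction for the choice.

**1.1. Perspective.** KKT testing is an instance of testing linear inequalities on a mean; see [19] for the classical theory. With a consistent covariance estimator and strict complementarity, Shapiro and Homem-de-Mello [18] obtain a chi-square limit with reduced degrees of freedom. Without strict complementarity, the limit is a mixture whose weights depend on the unknown covariance and the unknown face. Perlman [15] treats a Gaussian mean with completely unknown covariance by calibrating at the least favorable case. This needs more observations than coordinates and does not adapt to the face. Wang and McDermott [22] remove the covariance by conditioning, for a null hypothesis consisting of one point.

The idea of letting the fitted face determine the degrees of freedom is also established [21, 23]. The closest results to ours are those of Al Mohamad, van Zwet, Cator, and Goeman [1] and Cox and Shi [5]. They prove finite-sample validity over the whole composite null when one projects in the metric of the true covariance. Cox and Shi also prove uniform asymptotic validity with a consistent covariance estimator. Neither setting includes cancellation, where the metric remains random in the limit.

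Other approaches spend a chosen part of the level on a preliminary confidence set [16], or use resampled confidence regions [2, 25] whose size does not depend on the face. Recent large-sample work treats inference on linear programs through feasibility tests [3] and pivotal inference on primal-dual solutions [24]. To our knowledge, the validity of data-dependent degrees of freedom over a composite inequality null has not been established for a completely unknown covariance and a fixed number of observations.

**1.2. Cancellation across faces.** With known covariance, the test has the right level conditionally on each fitted face. With estimated covariance, the conditional rejection probability can be arbitrarily close to one (Remark 5.1). An excess on one face must therefore be paid for by a deficit on others.

We prove that it always is. Rotational invariance, used as in Läuter [12], turns the problem into one about a fixed polyhedron in $\mathbb R^k$ cut by a random hyperplane. A polyhedral form of Minkowski's integral formulas [10] then transfers probability between adjacent faces. The amount to transfer is the solution of a penalized obstacle problem, and a commutation relation gives it the required sign.

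**1.3. Paper organization.** Section 2 defines the test, and Section 3 summarizes the results. Section 4 gives notation and assumptions. Section 5 contains the main theorems and their proofs. Section 6 treats other resampling functionals, and Section 7 concludes.

## 2. Problem setting

**2.1. The hypothesis.** Consider minimizing $f_0(x)$ subject to $f_i(x)\le0$, $i=1,\dots,p$. A candidate is fixed independently of the validation data. Let $\mu\in\mathbb R^q$ collect the unknown quantities in its optimality conditions. We test
$$H_0:\ \mu\in K,\qquad K=\{\mu':A\mu'\le b\},$$
where the polyhedron $K$ is known. Equalities are written as pairs of inequalities.

**2.2. The test.** Let $Y_1,\dots,Y_k$ be batch estimates of $\mu$, with mean $\bar Y$ and sample covariance $S=(k-1)^{-1}\sum_j(Y_j-\bar Y)(Y_j-\bar Y)^\top$. Define
$$T=(k-1)\min\Big\{k|w|^2-1:\ w\in\mathbb R^k,\ \sum_jw_j=1,\ \sum_jw_jY_j\in K\Big\},\tag{2.1}$$
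with $T=\infty$ if this quadratic program is infeasible. The weights may be negative. When $S$ is nonsingular, least squares gives
$$T=\min_{\mu'\in K}\ k(\bar Y-\mu')^\top S^{-1}(\bar Y-\mu'),$$
which is the batch-means form of the statistic in [4]. Formula (2.1) is Owen's Euclidean likelihood [14], and it remains meaningful when $k\le q$.

Let $\hat w$ be the minimizer, and let $A_J$ consist of the rows of $A$ that are active at $\sum_j\hat w_jY_j$. Set
$$\hat r=\operatorname{rank}(A_JSA_J^\top).$$
This is the codimension, within the hyperplane $\sum_jw_j=1$, of the smallest face of the feasible set in (2.1) containing $\hat w$. It does not depend on how $K$ is represented, and $1\le\hat r\le k-1$ whenever $0<T<\infty$.

Fix $\alpha\in(0,1)$. For $1\le r\le k-1$, let $c_r$ be the $1-\alpha$ quantile of $(k-1)\chi^2_r/\chi^2_{k-r}$, with independent chi-square variables. This is Hotelling's critical value in dimension $r$, and it increases with $r$. The test rejects on the event
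$$\mathcal R=\{0<T<\infty,\ T>c_{\hat r}\}.\tag{2.2}$$

**2.3. Example formulations.**

**Example 2.1** (Known constraints). Let $\bar x$ be feasible and the functions differentiable there. Take $\mu=\nabla f_0(\bar x)$, and let $K$ be the cone generated by $-\nabla f_i(\bar x)$ for the active constraints. If these gradients are linearly independent and $S$ is nonsingular, then $\hat r$ is $q$ minus the number of positive fitted multipliers. □

**Example 2.2** (Stochastic constraints). Suppose the constraints must also be estimated, and let $(\bar x,\bar y)$, $\bar y\ge0$, be a primal-dual candidate. Take
$$\mu=\Big(\nabla f_0(\bar x)+\sum_i\bar y_i\nabla f_i(\bar x),\ f_1(\bar x),\dots,f_p(\bar x)\Big).$$
The KKT conditions say that $\mu\in\{0\}\times\prod_iK_i$, where $K_i=\{0\}$ if $\bar y_i>0$ and $K_i=(-\infty,0]$ otherwise. □

**Example 2.3** (Zero duality gap). Let the domain $\mathcal D$ be finite, the constraints known, and $\bar x$ feasible. Then $\bar x$ is optimal and strong duality holds exactly when some $y\ge0$ satisfies $f_0(x)+\sum_iy_if_i(x)\ge f_0(\bar x)$ for all $x\in\mathcal D$. This is a polyhedral condition on $\mu=(f_0(x))_{x\in\mathcal D}$. □

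## 3. Summary of main results and contributions

Our main result, Theorem 5.1, states that for independent $N(\mu,\Sigma)$ batch estimates and every $\mu\in K$,
$$\mathrm P(\mathcal R)\le\alpha\,\mathrm P(0<T<\infty)\le\alpha .$$
There is no restriction on $\alpha$, $q$, $\Sigma$, the polyhedron, or the number $k\ge2$ of batches. None of the critical values can be lowered, because a subspace of codimension $r$ with nonsingular $\Sigma$ gives Hotelling's test. We derive three further results.

1. For Gaussian batches with nonsingular $\Sigma$ and $k>q$, randomized degrees of freedom give a valid test of every closed convex hypothesis (Theorem 5.3). This includes the cones arising from semidefinite and second-order cone constraints.
2. Under a nonsingular central limit theorem, with $q$, $k$ and the number of inequalities fixed, the test is asymptotically valid along every sequence of null hypotheses (Theorem 5.4). Under strict complementarity, if $k$ exceeds the dimension of the reduced gradient, it has the local power of Hotelling's test on that reduced gradient.
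3. For nonsingular quadratic resampling functionals, including overlapping batches, the analogous test is asymptotically valid at each fixed null point (Theorem 6.1).

The gain over a full-dimensional critical value can be large. Take $q=10$, nine independent active constraints with positive multipliers, $k=12$ and $\alpha=0.05$. With probability tending to one, our test compares $T$ with $c_1\approx4.84$, whereas $c_{10}\approx1067$. For the same problem, two batches already give an asymptotically exact test.

## 4. Preliminaries

**4.1. Notation and terminology.** We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^k$, and $\sigma$ for its surface measure. For a nonempty face $F$ of a polyhedron, $\operatorname{ri}F$ is its relative interior, $L_F$ is the linear space parallel to it, and $C_F\subset L_F^\perp$ is its outer normal cone. A polyhedron counts as a face of itself. Each $a\in F$ decomposes as $a=a_F+o_F$, where $a_F\in L_F$ and $o_F\in L_F^\perp$ does not depend on $a$. Inequalities and positive parts of vectors are taken componentwise.

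**4.2. Assumptions.** The first assumption describes the limit experiment of batching.

**Assumption 4.1** (Gaussian batches). The vectors $Y_1,\dots,Y_k$, $k\ge2$, are independent $N(\mu,\Sigma)$, with $\Sigma$ unknown and possibly singular.

The second allows the program to change with the sample size $n$.

**Assumption 4.2** (Batch central limit theorem). The integers $q$ and $k\ge2$ are fixed, and the polyhedra $K_n$ are defined by a bounded number of inequalities. For some vectors $\mu_n$,
$$Z_n=\sqrt{n/k}\,(Y_{n,1}-\mu_n,\dots,Y_{n,k}-\mu_n)\xrightarrow{\rm d}G=(G_1,\dots,G_k),$$
where the $G_j$ are independent $N(0,\Sigma)$ and $\Sigma$ is nonsingular.

Assumption 4.2 requires neither independent underlying observations nor estimators that are sample means.

## 5. Main results

### 5.1. The cancellation theorem

**Theorem 5.1** (Cancellation under inequality constraints). *Let Assumption 4.1 hold, and let $K$ be any polyhedron containing $\mu$. Then*
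$$\mathrm P(\mathcal R)\le\alpha\,\mathrm P(0<T<\infty),$$
*with equality if $K-\mu$ is a cone.*

**Remark 5.1.** The conclusion is false conditionally on $\hat r$. Take $k\ge3$, $\mu=0$, $\Sigma=I_2$ and $K=\{0\}\times(-\infty,b]$. Let $T_1\le T$ be the statistic for the line $\{0\}\times\mathbb R$. Given the first coordinates of the data, the point fitted on that line is centered Gaussian with variance $(1+T_1/(k-1))/k$. Almost surely, $\hat r=2$ exactly when this point exceeds $b$. Since $T_1$ has a polynomial tail, $\mathrm P(\hat r=2)$ decays polynomially in $b$. In contrast, $\mathrm P(\hat r=2,\,T\le c_2)$ has Gaussian decay. Hence $\mathrm P(\mathcal R\mid\hat r=2)\to1$ as $b\to\infty$.

We deduce Theorem 5.1 from a geometric inequality. Let $Q\subset\mathbb R^k$ be a polyhedron containing $0$. For $u\in\mathbb S$, let $a(u)$ be the point of least norm in $Q\cap\{a:a\cdot u=1\}$. Put $\rho(u)=|a(u)|$, with $\rho(u)=\infty$ if the section is empty. Let $r(u)$ be the codimension of the face of $Q$ whose relative interior contains $a(u)$.

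We discard the null set of $u$ that are orthogonal to some $L_F\ne\{0\}$ or satisfy $a\cdot u=1$ at a vertex $a$. Let $\mathcal U$ be the set of remaining $u$ with $1<\rho(u)<\infty$. On $\mathcal U$ we have $1\le r(u)\le k-1$. Finally, put
$$\rho_r=\sqrt{1+c_r/(k-1)}.$$

**Theorem 5.2** (Random sections). *For every polyhedron $Q\subset\mathbb R^k$ containing $0$, $k\ge2$,*
$$\sigma\{u\in\mathcal U:\rho(u)>\rho_{r(u)}\}\le\alpha\,\sigma(\mathcal U),$$
*with equality if $Q$ is a cone.*

*Proof of Theorem 5.1.* Let $Z=k^{-1/2}(Y_1-\mu,\dots,Y_k-\mu)$ and $Q=\{a:\mu+Za\in K\}$. Then $0\in Q$. Substituting $a=\sqrt k\,w$ in (2.1) gives $T=(k-1)(\rho(u_0)^2-1)$, where $u_0=k^{-1/2}(1,\dots,1)$.

If $O$ is an independent uniformly distributed orthogonal matrix, then $ZO$ has the law of $Z$. Replacing $Z$ by $ZO$ has the same effect on $(T,\hat r)$ as replacing $u_0$ by $Ou_0$. We may therefore condition on $Z$ and take $u$ uniform on $\mathbb S$. Outside the discarded null set, the hyperplane cuts the relevant face transversally, so $\hat r=r(u)$. Now apply Theorem 5.2. □

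### 5.2. Proof of the geometric inequality

For $a$ in a face $F$ and a unit vector $v\in C_F$, put
$$h=a\cdot v,\qquad \ell=\sqrt{|a|^2-h^2}.$$
Since $0\in Q$, we have $h\ge0$. Our auxiliary functions are defined on
$$\Omega=\{(\ell,h):0\le h<1,\ \ell>\ell_0(h)\},\qquad \ell_0(h)=\sqrt{1-h^2}.$$
On $\Omega$, write $\rho=\sqrt{\ell^2+h^2}$ and $z=h/\ell$. We call the curve $\ell=\ell_0(h)$, where $\rho=1$, *the arc*.

As $s$ increases from $z$ to $\infty$, the function $(\ell+hs)/\sqrt{1+s^2}$ decreases strictly from $\rho$ to $h$. On $\Omega$ there is thus a unique $\xi>z$ with $\ell+h\xi=\sqrt{1+\xi^2}$. Implicit differentiation gives
$$\xi_\ell=\frac{1+\xi^2}{\ell\xi-h}>0,\qquad \xi_h=\xi\,\xi_\ell.\tag{5.1}$$
On the arc, $\xi$ extends continuously with value $\xi_0(h)=h/\ell_0(h)$.

For $1\le r\le k-1$, define
$$\kappa_r(s)=\frac{(s-z)^{r-1}}{(r-1)!\,(1+s^2)^{k/2}},\qquad p_r=\xi_\ell\,\kappa_r(\xi),$$
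$$W_r=\int_\xi^\infty\kappa_r(s)\,ds,\qquad m_r=\int_{\ell_0}^{\ell}p_r(\ell',h)\,d\ell'.$$
For a face of codimension $r$, write $d=k-r$. On the pairs $(a,v)\in F\times(C_F\cap\mathbb S)$ with $(\ell,h)\in\Omega$, define the measure
$$d\nu_F=(r-1)!\,|a_F|^2\,\ell^{-1-d}\,da\,dv.$$
Here $da$ and $dv$ are Hausdorff measures of dimensions $d$ and $r-1$.

**Lemma 5.1** (Change of variables). *If $F$ has codimension $1\le r\le k-1$ and $\phi\ge0$ is measurable, then*
$$\int_{\{u\in\mathcal U:\ a(u)\in\operatorname{ri}F\}}\phi(\rho(u))\,d\sigma=\int\phi(\rho)\,p_r\,d\nu_F.$$

*Proof.* A point $a\in\operatorname{ri}F$ equals $a(u)$ exactly when $a\cdot u=1$ and $\lambda u=a+tv$ for some real $\lambda$, $t\ge0$ and $v\in C_F\cap\mathbb S$. Taking the inner product with $a$ gives $\lambda=\rho^2+th>0$. Also, $t>0$ exactly when $\rho>1$. Since $u$ is not orthogonal to $L_F$, projecting onto $L_F$ determines $\lambda$, and hence $t$ and $v$.

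Conversely, fix $(a,v)$ with $a_F\ne0$. Put $g=a+tv$, $\lambda=|g|$, and
$$\Phi(g)=\frac{a\cdot g}{|g|}=\frac{\rho^2+th}{\sqrt{\rho^2+2th+t^2}}.$$
This is $(\ell+hs)/\sqrt{1+s^2}$ at $s=(h+t)/\ell$. So $\Phi=1$ has a solution $t>0$ exactly when $(\ell,h)\in\Omega$, and then
$$t=\ell(\xi-z),\qquad\lambda=\ell\sqrt{1+\xi^2}.$$
Thus $(a,v)\mapsto u=g/|g|$ is a bijection onto the domain of integration, up to null sets.

Surface measure for $u$ is the flux of the field $g/|g|^k$ through $\{\Phi=1\}$. In the coordinates $(a,t,v)$,
$$dg=t^{r-1}\,da\,dt\,dv,\qquad g\cdot\nabla\Phi=\frac{|a_F|^2}{\lambda},\qquad\partial_t\Phi=-\frac{t\ell^2}{\lambda^3}.$$
The middle formula holds because dilating $g$ dilates $a_F$ and fixes $o_F$ and $u$. Therefore
$$d\sigma=\frac{|a_F|^2}{\ell^2}\,t^{r-2}\lambda^{2-k}\,da\,dv.$$
By (5.1), $t^{r-2}\lambda^{2-k}=(r-1)!\,\ell^{1-d}p_r$, which proves the claim. □

To move probability between faces, we use three operators on functions $U=(U_1,\dots,U_{k-1})$, with the convention $U_0=U_k=0$:
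$$\begin{aligned}
(\mathsf AU)_r&=\partial_\ell U_r-\frac h{\ell^2}U_{r-1},\\
(\mathsf NU)_r&=\partial_hU_r+\frac1\ell U_{r-1},\\
(\mathsf RU)_r&=\ell\,\partial_hU_r-h\,\partial_\ell U_r+(k-2r)zU_r+r(k-1-r)U_{r+1}.
\end{aligned}$$
Informally, $\mathsf A$ moves $a$ along its supporting hyperplane, $\mathsf N$ translates that hyperplane, and $\mathsf R$ turns it about $a$. Call $U$ *regular* if $U$ and $\partial_\ell U$ are locally Lipschitz on $\Omega$. In sums involving $\nu_F$, the face $F$ has codimension $1\le r\le k-1$.

**Lemma 5.2** (Integration by parts). *Let $Q$ be bounded. Suppose $U$ is regular and, for some $\varepsilon>0$, vanishes unless $\rho\ge1+\varepsilon$ and $h\le1-\varepsilon$. If $\mathsf RU\le0$ almost everywhere, then*
$$\sum_F\int(\mathsf AU)_r\,d\nu_F\ge0.$$

*Proof.* Put $B_r=(r-1)!\,\ell^{r-k}U_r$, extended by zero, with $B_0=B_k=0$. For each face of codimension $1\le r\le k$, consider the vector field
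$$\big(B_r\,a_F,\ B_{r-1}(o_F-hv)\big)\quad\text{on }F\times(C_F\cap\mathbb S).$$

Its boundary fluxes cancel in pairs. Indeed, let $F'$ be a facet of $F$, with outer unit normal $e\in L_F$. Then $C_F$ is a facet of $C_{F'}$ with outer normal $-e$, and every facet of $C_{F'}$ arises in this way. Across $F'\times(C_F\cap\mathbb S)$, the field of $F$ has flux density $B_r\,a\cdot e$. The field of $F'$ has flux density $-B_r\,o_{F'}\cdot e=-B_r\,a\cdot e$. Hence the integrals of the divergences sum to zero.

On the unit sphere of $L_F^\perp$, the function $h=o_F\cdot v$ has gradient $o_F-hv$ and Laplacian $-(r-1)h$. Write $\tau^2=|o_F-hv|^2$, so that $|a_F|^2+\tau^2=\ell^2$. The divergence is
$$dB_r-(r-1)hB_{r-1}+\frac{|a_F|^2}{\ell}\partial_\ell B_r+\tau^2(\partial_h-z\partial_\ell)B_{r-1}.$$
Split the first two terms in the proportions $|a_F|^2/\ell^2$ and $\tau^2/\ell^2$, and substitute for $B$. The divergence becomes
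$$(r-1)!\,|a_F|^2\ell^{-1-d}(\mathsf AU)_r+(r-2)!\,\tau^2\ell^{-2-d}(\mathsf RU)_{r-1},\tag{5.2}$$
where the first term is absent for $r=k$ and the second for $r=1$.

The second term is nonpositive almost everywhere. To see this, note that in the coordinates $(\rho,h)$, the hypothesis bounds each $h$-derivative of $U$ by a continuous function. By continuity of its integrated form, it holds for every $\rho$ and almost every $h$. If $o_F\ne0$ and $r\ge2$, the map $v\mapsto h$ pulls null sets back to null sets. If $o_F=0$, the second field vanishes. Integrating (5.2) and summing proves the lemma. □

We need two sets of identities. The first is
$$\mathsf{AN}=\mathsf{NA},\qquad\mathsf{AR}=\mathsf{RA}+\mathsf N.\tag{5.3}$$
To verify it, define constant matrices by $(JU)_r=U_{r-1}$, $(HU)_r=(k-2r)U_r$ and $(PU)_r=r(k-1-r)U_{r+1}$. They satisfy $[J,H]=2J$ and $[J,P]=-H$. The operators $\mathsf A=\partial_\ell+z_\ell J$ and $\mathsf N=\partial_h+z_hJ$ commute. For $\mathsf R=\ell\partial_h-h\partial_\ell+zH+P$ we obtain
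$$[\partial_\ell,\mathsf R]=\partial_h+z_\ell H,\qquad[z_\ell J,\mathsf R]=\ell^{-1}J-z_\ell H,$$
and these sum to $\mathsf N$.

For the second set, let $e_r=(s-z)^{r-1}/(r-1)!$ and $e_0=0$. Expanding in powers of $s-z$ gives
$$(1+s^2)e_{r-1}-(k-2)s\,e_r=(1+z^2)e_{r-1}-(k-2r)z\,e_r-r(k-1-r)e_{r+1}.$$
It follows that $\mathsf R\kappa(s)=-\partial_s[(1+s^2)\kappa(s)]$ for fixed $s$. Also, $\mathsf A\kappa(s)=\mathsf N\kappa(s)=0$. For a smooth function $\chi(\ell,h)$, the vector $I[\chi]=\int_\chi^\infty\kappa(s)\,ds$ therefore satisfies
$$\begin{aligned}
\mathsf AI[\chi]&=-\chi_\ell\,\kappa(\chi),\qquad\mathsf NI[\chi]=-\chi_h\,\kappa(\chi),\\
\mathsf RI[\chi]&=(1+\chi^2-\ell\chi_h+h\chi_\ell)\,\kappa(\chi)-\delta,
\end{aligned}$$
where $\delta=\lim_{s\to\infty}(1+s^2)\kappa(s)=(0,\dots,0,1/(k-2)!)$. Note that $\mathsf A\delta=0$.

Taking $\chi=\xi$ and using (5.1), we get
$$\mathsf AW=-p,\qquad\mathsf NW\le0,\qquad\mathsf RW=-\delta.\tag{5.4}$$
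Taking $\chi=\xi_0(h)\ge z$, for which $1+\chi^2=\ell_0^{-2}$ and $\chi_h=\ell_0^{-3}$, we get
$$\mathsf AI[\xi_0]=0,\qquad\mathsf NI[\xi_0]\le0,\qquad\mathsf RI[\xi_0]\le-\delta.\tag{5.5}$$

The next lemma brings in the critical values.

**Lemma 5.3** (Comparison at fixed $h$). *Let $1\le r\le k-1$.*

1. *When $h=0$, exactly a fraction $\alpha$ of the mass of $p_r\,d\ell$ lies in $\{\rho>\rho_r\}$.*
2. *For every $h$, we have $(1-\alpha)W_r\le\alpha m_r$ wherever $\rho\ge\rho_r$.*
3. *For every $h$, the ratio $W_r/m_r$ is nonincreasing in $\ell$.*

*Proof.* Write $h=\tanh\beta$ and $\ell=\cosh\theta/\cosh\beta$, with $\theta>0$, and put $\varphi=\theta+\beta$. Then
$$\xi=\sinh\varphi,\qquad\xi-z=\cosh\varphi\,\tanh\theta,\qquad\sqrt{\rho^2-1}=\frac{\sinh\theta}{\cosh\beta},$$
and
$$p_r\,d\ell=g_\beta(\theta)\,d\theta,\qquad g_\beta(\theta)=\frac{\tanh^{r-1}\theta}{(r-1)!\,\cosh^{k-r}\varphi}.$$

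When $\beta=0$, the variable $s=\sinh\theta$ has density proportional to $s^{r-1}(1+s^2)^{-k/2}$. This is the law of $\chi_r/\chi_{k-r}$, which proves (1).

The ratio $g_\beta/g_0$ is nonincreasing, so $\theta$ is stochastically smaller under the normalized $g_\beta$ than under the normalized $g_0$. If $\rho\ge\rho_r$, then $\sinh\theta\ge\sqrt{\rho_r^2-1}$. By (1),
$$(1-\alpha)\int_\ell^\infty p_r\,d\ell'\le\alpha m_r.$$
By (5.4), $\partial_\ell W_r\ge-p_r$, and $W_r\to0$ as $\ell\to\infty$. Thus $W_r\le\int_\ell^\infty p_r\,d\ell'$, proving (2).

For (3), $g_\beta$ is log-concave, so $g_\beta/m_r$ is nonincreasing in $\theta$. Substituting $s=\sinh(\varphi+t)$ in $W_r$ gives
$$\frac{W_r}{g_\beta}=\int_0^\infty\left(1+\frac{\tanh\varphi\,(\cosh t-1)+\sinh t}{\tanh\theta}\right)^{r-1}\left(\frac{\cosh\varphi}{\cosh(\varphi+t)}\right)^{k-1}dt.$$
Both factors are nonincreasing in $\theta$. For the first, use that $\tanh$ is increasing and log-concave on $(0,\infty)$. For the second, use that $\cosh$ is log-convex. Multiplying the two ratios proves (3). □

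We now construct the function to insert in Lemma 5.2. It acts as a budget that earns $\alpha$ per unit of probability, pays for rejections, and cannot increase when the supporting hyperplane turns.

**Lemma 5.4** (The budget). *For each $\Lambda>0$, there is a regular $U\ge0$ that tends to zero at the arc, locally uniformly in $h$, such that, with $E=U-(1-\alpha)W$,*
$$\mathsf AU=\alpha p-\Lambda E^+,\qquad\mathsf RU\le0\ \text{ almost everywhere}.$$
*Moreover, $\liminf_{\Lambda\to\infty}\Lambda E_r^+\ge p_r$ at every point where $\rho>\rho_r$.*

*Proof.* For each $h$, solve the ordinary differential equation
$$\mathsf AV=-\Lambda(V-W)^+,\qquad V=\alpha W\ \text{ at }\ell=\ell_0(h).\tag{5.6}$$
It is Lipschitz in $V$, so it has a unique global solution. Near the arc, $\alpha I[\xi_0]<W$, so (5.5) and uniqueness give $V=\alpha I[\xi_0]$ there. Away from the arc, $W$ is smooth. Hence $V$ is regular.

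Put $U=V-\alpha W$, so that $E=V-W$. The limit at the arc and the formula for $\mathsf AU$ follow from (5.4) and (5.6).

*Step 1: the sign of $\mathsf RU$.* Let $D$ be the diagonal matrix with entries $\mathbf 1\{E_r>0\}$. The off-diagonal coefficients of $\mathsf N$ and $\mathsf R$ are nonnegative, and $\nabla E_r^+=\mathbf 1\{E_r>0\}\nabla E_r$ almost everywhere. This gives inequalities of Kato's type [11]:
$$\mathsf N(E^+)\ge D\,\mathsf NE,\qquad\mathsf R(E^+)\ge D\,\mathsf RE.$$
By (5.4),
$$\mathsf NE\ge\mathsf NV,\qquad\mathsf RU=\mathsf RV+\alpha\delta,\qquad\mathsf RE=\mathsf RV+\delta\ge\mathsf RU.$$
Apply $\mathsf N$ and $\mathsf R$ to (5.6), and use (5.3) and $\mathsf A\delta=0$. We obtain
$$\mathsf A(\mathsf NV)\le-\Lambda D\,\mathsf NV,\qquad\mathsf A(\mathsf RU)\le\mathsf NV-\Lambda D\,\mathsf RU.\tag{5.7}$$
The only second derivatives involved are derivatives of the locally Lipschitz function $\partial_\ell V$. Thus, for almost every $h$, the functions $\mathsf NV$ and $\mathsf RU$ are locally absolutely continuous in $\ell$ and satisfy (5.7) almost everywhere.

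Both functions are nonpositive near the arc, by (5.5). Now suppose any function $X$ is initially nonpositive and satisfies $\mathsf AX\le-\Lambda DX$. Then
$$\partial_\ell X_r+\Lambda D_{rr}X_r\le\frac h{\ell^2}X_{r-1},$$
and an integrating factor and induction on $r$ give $X\le0$. Applying this first to $\mathsf NV$ and then to $\mathsf RU$ proves $\mathsf RU\le0$.

*Step 2: a lower bound.* Let
$$\underline U_r=\min\{\alpha m_r,(1-\alpha)W_r\}=m_r\min\{\alpha,(1-\alpha)W_r/m_r\}.$$
By Lemma 5.3(3), $\partial_\ell\underline U_r\le\alpha p_r$ almost everywhere. Suppose $U_{r-1}\ge0$. Wherever $U_r<\underline U_r$, we have $E_r<0$, so
$$\partial_\ell U_r=\alpha p_r+\frac h{\ell^2}U_{r-1}\ge\partial_\ell\underline U_r.$$
Both functions vanish on the arc, so $U_r\ge\underline U_r\ge0$. By induction, this holds for every $r$.

*Step 3: the limit.* By Step 2 and Lemma 5.3(2), $E_r\ge0$ wherever $\rho\ge\rho_r$. The critical values increase with $r$, so $E_{r-1}\ge0$ there as well. Since $\mathsf AE=p-\Lambda E^+$, we get $\partial_\ell E_r\ge p_r-\Lambda E_r$ on that region. With $\ell_r=\sqrt{\rho_r^2-h^2}$,
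$$\Lambda E_r(\ell,h)\ge\int_{\ell_r}^{\ell}\Lambda e^{-\Lambda(\ell-\ell')}p_r(\ell',h)\,d\ell'.$$
For $\ell>\ell_r$, the right side tends to $p_r(\ell,h)$ as $\Lambda\to\infty$. □

*Proof of Theorem 5.2.* First let $Q$ be bounded, and take $U$ from Lemma 5.4. Choose smooth cutoffs with values in $[0,1]$ as follows. The function $\eta_1(h)$ is nonincreasing and vanishes near $h=1$. The function $\eta_2(\rho)$ rises from $0$ to $1$ on $[1+\varepsilon,1+2\varepsilon]$, with derivative $O(1/\varepsilon)$.

The field $\ell\partial_h-h\partial_\ell$ annihilates $\rho$, and $U\ge0$. Hence
$$\mathsf R(\eta_1\eta_2U)=\eta_1\eta_2\,\mathsf RU+\ell\eta_1'\eta_2U\le0.$$
Lemma 5.2 gives
$$\sum_F\int\eta_1\eta_2\,\Lambda E_r^+\,d\nu_F\le\alpha\sum_F\int p_r\,d\nu_F+\sum_F\int\eta_1\eta_2'\,\frac\ell\rho\,U_r\,d\nu_F.$$

On the support of $\eta_1$, the variable $\ell$ is bounded away from zero. Polar coordinates in $a_F$ then show that the shell $1<\rho<1+2\varepsilon$ has $\nu_F$-measure $O(\varepsilon)$ there. Since $U$ tends uniformly to zero on this shell, the last sum tends to zero with $\varepsilon$.

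Let $\varepsilon\downarrow0$, then $\eta_1\uparrow1$, and finally $\Lambda\to\infty$. Fatou's lemma and Lemma 5.4 yield
$$\sum_F\int\mathbf 1\{\rho>\rho_r\}\,p_r\,d\nu_F\le\alpha\sum_F\int p_r\,d\nu_F.$$
By Lemma 5.1, this is the desired inequality.

For unbounded $Q$, apply the result to $Q\cap[-M,M]^k$. If $\rho(u)<\infty$, the pair $(\rho(u),r(u))$ is unchanged for large $M$. An empty section stays empty. Dominated convergence gives the inequality for $Q$.

If $Q$ is a cone, then $h=0$ and $|a_F|=\ell=\rho$. The image of each $\nu_F$ under $\ell$ is then a multiple of Lebesgue measure on $(1,\infty)$. Lemma 5.3(1) gives equality on each face. □

### 5.3. General convex hypotheses

A curved boundary has no useful count of active constraints, but the derivative of the projection supplies a replacement. Suppose $S$ is nonsingular. Let $\Pi$ be the projection onto a closed convex set $K$ in the inner product defined by $S^{-1}$. Almost everywhere, its derivative $\Pi'$ exists and has eigenvalues in $[0,1]$. Consequently,
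$$\det\big(\Pi'(\bar Y)+s(I-\Pi'(\bar Y))\big)=\sum_{j=0}^q\pi_j(\bar Y)\,s^j\tag{5.8}$$
defines a probability distribution on $\{0,\dots,q\}$. For a polyhedron, it is almost surely concentrated at $\hat r$.

**Theorem 5.3** (Convex hypotheses). *Let Assumption 4.1 hold with $k>q$ and $\Sigma$ nonsingular. Let $K$ be a closed convex set containing $\mu$, and define $T$ by (2.1). Draw $j$ from (5.8), and reject if $j\ge1$ and $T>c_j$. The rejection probability is at most $\alpha$.*

*Proof.* Let $K_m$ be the convex hull of $\mu$ and the first $m$ points of a dense sequence in $K$. Condition on $S$, which is nonsingular almost surely and independent of $\bar Y$. The projections $\Pi_m$ converge locally uniformly to $\Pi$, and the statistics satisfy $T_m\ge T$.

We use the weak continuity of Jacobians: if uniformly Lipschitz maps converge locally uniformly, their Jacobian determinants converge weak-* in $L^\infty$ [6, Section 8.2.4]. Apply this to $\Pi_m+s(I-\Pi_m)$ for $q+1$ values of $s$. It follows that $\pi_{m,j}\to\pi_j$ weak-* for each $j$.

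Integrating against the density of $\bar Y$, and then over $S$, gives
$$\mathrm E\sum_{j\ge1}\pi_j\mathbf 1\{T>c_j\}=\lim_m\mathrm E\sum_{j\ge1}\pi_{m,j}\mathbf 1\{T>c_j\}.$$
Each expectation on the right is at most $\alpha$, by $T\le T_m$ and Theorem 5.1. □

### 5.4. KKT testing with asymptotically Gaussian batches

Part 1 of the next theorem allows multipliers to approach zero, constraints to become active, and constraint gradients to become dependent, at arbitrary rates. Parts 2 and 3 show that the number of batches needed is governed by the codimension of the true face. In Example 2.1 with independent constraint gradients, that codimension is $q$ minus the number of positive multipliers.

**Theorem 5.4** (KKT testing). *Let Assumption 4.2 hold, and let $\mathcal R_n$ be the event (2.2).*

1. *(Uniform validity) If $\mu_n\in K_n$ for all $n$, then $\limsup_n\mathrm P(\mathcal R_n)\le\alpha$.*
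2. *(Limiting level) Suppose $K_n=K$, and $\mu_n=\mu$ lies in the relative interior of a face of codimension less than $k$. If $C$ is the tangent cone of $K$ at $\mu$, then*
$$\mathrm P(\mathcal R_n)\to\alpha\,\mathrm P(G_1\notin C).$$
*The limit is $\alpha$ when $K$ has empty interior, and at least $\alpha/2$ when $\mu$ is a boundary point.*
3. *(Local power) Suppose $K_n=K$ has codimension $1\le s<k$, and $\mu_n=\mu+\Delta/\sqrt n$ with $\mu\in\operatorname{ri}K$. Let the rows of $B$ be a basis of $L_K^\perp$. Then $\mathrm P(\mathcal R_n)$ tends to the power of Hotelling's level-$\alpha$ test in dimension $s$, with $k$ observations and noncentrality $(B\Delta)^\top(B\Sigma B^\top)^{-1}B\Delta$.*

*Proof.* We first show that $Z_n$ may be replaced by $G$. The rejection rule is a first-order condition on the real variables $(Y,A,b)$. By the Tarski–Seidenberg theorem, it is determined by the signs of finitely many fixed polynomials. Substituting $Y_j=\mu_n+\sqrt{k/n}\,Z_j$ and the coefficients of $K_n$ gives polynomials $P_{n,i}(Z)$, bounded in number and degree.

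Take any subsequence. Pass to a further subsequence along which each $P_{n,i}$ is either identically zero or, after multiplication by a positive number, converges to a nonzero polynomial $P_i$. By Skorokhod's representation, assume $Z_n\to G$ almost surely. Since $G$ has a density, $P_i(G)\ne0$ almost surely. Hence $P_{n,i}(Z_n)$ and $P_{n,i}(G)$ eventually have the same sign. The rejection probabilities based on $Z_n$ and on $G$ therefore differ by $o(1)$. Part 1 follows from Theorem 5.1.

For Part 2, the statistic is invariant under common translations and dilations of the data and the polyhedron. So consider the data $G$ and the polyhedra $\sqrt{n/k}\,(K-\mu)$. These increase to $C$ and agree with it on growing balls. The cone $C$ contains a subspace of codimension less than $k$, which the affine hull of the $G_j$ meets almost surely. Thus the statistic for $C$ is finite, and $(T,\hat r)$ eventually equals its value for $C$. That statistic vanishes exactly when $\bar G\in C$, an event with probability $\mathrm P(G_1\in C)$. The equality case of Theorem 5.1 gives the limit. At a boundary point, $C$ lies in a half-space; if $K$ has empty interior, $C$ lies in a hyperplane.

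For Part 3, use the same argument with data $G_j+\Delta/\sqrt k$ and $C=\ker B$. For this subspace, $\hat r=s$ and $T$ is Hotelling's statistic of the vectors $B(G_j+\Delta/\sqrt k)$. □

If $k>q$, the test is consistent against every fixed $\mu\notin K$, since $T$ is finite with probability tending to one and diverges in probability. If $k\le q$, the event $T=\infty$ may have substantial probability under either hypothesis. One can then also reject when $\operatorname{dist}(\bar Y,K)>n^{-1/4}$. This ensures consistency and changes none of the limits in Theorem 5.4.

## 6. Example resampling functionals

### 6.1. Finitely many unequal or overlapping batches

Suppose $k$ jointly Gaussian estimates have common mean $\mu$ and $\operatorname{Cov}(Y_i,Y_j)=\Gamma_{ij}\Sigma$, with $\Gamma$ known and nonsingular. This is the usual limit for unequal or overlapping batches. As in He and Lam [8], we may whiten the design.

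Choose $M=c\,\Gamma^{-1/2}O$, where $c>0$ and the orthogonal matrix $O$ are such that $M^\top\mathbf 1=\mathbf 1$. The columns of $(Y_1,\dots,Y_k)M$ are independent $N(\mu,c^2\Sigma)$. The results of Section 5 apply to these transformed estimates.

### 6.2. General quadratic functionals

The matrix versions of the overlapping-batch functionals [4, 20] converge to quadratic forms in a Brownian bridge. By the spectral theorem, the joint limit of the estimator and its normalizer has the form
$$\big(\sqrt n(\hat\mu_n-\mu),S_n\big)\xrightarrow{\rm d}\Big(G_0,\ \sum_{i\ge1}\omega_iG_iG_i^\top\Big).\tag{6.1}$$
Here the $G_i$ are independent $N(0,\Sigma)$, and the weights $\omega_i\ge0$ are known and summable.

Let $\chi^2_{\omega,j}$ have the law of $G_0^\top(\sum_i\omega_iG_iG_i^\top)^{-1}G_0$ for standard Gaussian vectors in dimension $j$, with $\chi^2_{\omega,0}=0$. Define
$$T_n=\min_{\mu'\in K}n(\hat\mu_n-\mu')^\top S_n^{-1}(\hat\mu_n-\mu'),$$
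and let $\hat r_n$ be the codimension of the smallest face containing the minimizer. The next result extends the classical mixture calculation [15, 19] to unequal weights.

**Theorem 6.1** (Limit at a fixed null point). *Suppose (6.1) holds, $\Sigma$ is nonsingular, and at least $q$ weights are positive. Let $\mu$ be a fixed point of the polyhedron $K$, with tangent cone $C$. Then, for $t>0$,*
$$\mathrm P(\hat r_n=j,\ T_n\le t)\to\gamma_j\,\mathrm P(\chi^2_{\omega,j}\le t).$$
*Here $\gamma_j$ is the probability that the Euclidean projection of a standard Gaussian vector onto $\Sigma^{-1/2}C$ lies in the relative interior of a face of codimension $j$. In particular, rejecting when $T_n$ exceeds the $1-\alpha$ quantile of $\chi^2_{\omega,\hat r_n}$ has limiting probability $\alpha(1-\gamma_0)$.*

*Proof.* Change coordinates so that $\Sigma=I$, and denote the limit in (6.1) by $(X,S)$. For a face $F$ of $C$, use block 1 for $L_F^\perp$ and block 2 for $L_F$. The projection of $X$ in the $S^{-1}$ inner product lies in $\operatorname{ri}F$ exactly when
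$$\lambda:=S_{11}^{-1}X_1\in C_F,\qquad X_2-S_{21}\lambda\in\operatorname{ri}F.$$
In that case, $T=X_1^\top S_{11}^{-1}X_1$.

Given the first blocks of all the $G_i$, the vector $X_2-S_{21}\lambda$ is centered, isotropic and Gaussian. The second condition therefore has conditional probability equal to the normalized solid angle of $F$.

Rotating all the first blocks rotates $\lambda$ and preserves $X_1^\top S_{11}^{-1}X_1$. Hence the direction of $\lambda$ is uniform and independent of that quadratic form. The first condition contributes the normalized solid angle of $C_F$. Summing the products of these angles over faces of codimension $j$ gives $\gamma_j$.

Almost surely, $\lambda\in\operatorname{ri}C_F$ for the selected face. That face is then locally constant in $(X,S)$, so the continuous mapping theorem applies. Finally, projection onto $\sqrt n(K-\mu)$ agrees with projection onto $C$, with the same face codimension, with probability tending to one. □

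Theorem 5.2 of [4] states the full $q$-dimensional law as the limit at every KKT point. That law is a valid stochastic upper bound. For quadratic functionals, Theorem 6.1 shows that it is the limit only when $K=\{0\}$.

## 7. Concluding remarks and future research

For Gaussian batch means, the unknown covariance and the unknown active set can be handled together by one quadratic program and Hotelling's table. The guarantee holds at every null point, including nearly degenerate ones. Since the proof uses only the polyhedral form of the hypothesis, it also applies to moment inequalities and order restrictions estimated from a few identically distributed Gaussian groups.

Two questions remain open here. For general quadratic functionals, we have proved validity at fixed null points but not uniformly near degeneracy, because unequal weights destroy the rotational symmetry used in Section 5. Also, when $T=\infty$, the finite-sample test does not reject. A valid use of the unspent level $\alpha\,\mathrm P(T=\infty)$ would add power when the codimension of the true face is at least the number of batches.

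## References

[1] D. Al Mohamad, E. W. van Zwet, E. Cator, and J. J. Goeman. Adaptive critical value for constrained likelihood ratio testing. *Biometrika*, 107:677–688, 2020.

[2] S. Arlot, G. Blanchard, and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, 38:51–82, 2010.

[3] S. Budanova and E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453, 2026.

[4] Y. Chu, S. R. Hunter, and R. Pasupathy. Primal-dual resampling for solution validation in convex stochastic programming. Manuscript, December 2025.

[5] G. Cox and X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies*, 90:201–228, 2023.

[6] L. C. Evans. *Partial Differential Equations*. American Mathematical Society, second edition, 2010.

[7] P. W. Glynn and D. L. Iglehart. Simulation output analysis using standardized time series. *Mathematics of Operations Research*, 15:1–16, 1990.

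[8] S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887, 2024.

[9] J. L. Higle and S. Sen. Statistical verification of optimality conditions for stochastic programs with recourse. *Annals of Operations Research*, 30:215–239, 1991.

[10] C.-C. Hsiung. Some integral formulas for closed hypersurfaces. *Mathematica Scandinavica*, 2:286–294, 1954.

[11] T. Kato. Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13:135–148, 1972.

[12] J. Läuter. Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics*, 52:964–970, 1996.

[13] D. F. Muñoz and P. W. Glynn. Multivariate standardized time series for steady-state simulation output analysis. *Operations Research*, 49:413–422, 2001.

[14] A. Owen. Empirical likelihood for linear models. *Annals of Statistics*, 19:1725–1747, 1991.

[15] M. D. Perlman. One-sided testing problems in multivariate analysis. *Annals of Mathematical Statistics*, 40:549–567, 1969.

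[16] J. P. Romano, A. M. Shaikh, and M. Wolf. A practical two-step method for testing moment inequalities. *Econometrica*, 82:1979–2002, 2014.

[17] L. Schruben. Confidence interval estimation using standardized time series. *Operations Research*, 31:1090–1108, 1983.

[18] A. Shapiro and T. Homem-de-Mello. A simulation-based approach to two-stage stochastic programming with recourse. *Mathematical Programming*, 81:301–325, 1998.

[19] M. J. Silvapulle and P. K. Sen. *Constrained Statistical Inference*. Wiley, 2005.

[20] Z. Su, R. Pasupathy, Y. Yeh, and P. W. Glynn. Overlapping batch confidence intervals on statistical functionals constructed from time series: Application to quantiles, optimization, and estimation. *ACM Transactions on Modeling and Computer Simulation*, 34(2), 2024.

[21] E. Susko. Likelihood ratio tests with boundary constraints using data-dependent degrees of freedom. *Biometrika*, 100:1019–1023, 2013.

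[22] Y. Wang and M. P. McDermott. Conditional likelihood ratio test for a nonnegative normal mean vector. *Journal of the American Statistical Association*, 93:380–386, 1998.

[23] P. C. Wollan and R. L. Dykstra. Conditional tests with an order restriction as a null hypothesis. In *Advances in Order Restricted Statistical Inference*. Springer, 1986.

[24] J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.

[25] R. Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514, 2026.
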